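# ON THE NUMBER OF STRONGLY CONVEX OUTPUT SETS NEEDED TO DESCRIBE A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ball-relaxed methods for the split feasibility problem with multiple output sets need constraints given by strongly convex functions. We ask which convex bodies in $\mathbb R^d$ can be described in this form when auxiliary variables are allowed, and how many output sets, of unrestricted dimension, this takes. For a polytope of dimension at least two with rectangle covering number $\mathrm{rc}$, the least number lies between $\sqrt{\mathrm{rc}/2}$ and $\mathrm{rc}$. If every two facets meet, it equals $\mathrm{rc}$, and it becomes the linear extension complexity when the functions must be differentiable. For the perfect matching polytope, $O(n^4)$ output sets suffice, but $2^{\Omega(n)}$ differentiable ones are needed. For planar bodies and finite-dimensional spaces, we give a necessary and sufficient curvature condition, which determines the least number up to absolute constants. A necessary condition, valid in all Hilbert spaces, rules out the truncated circular cone and the Schatten $p$-balls with $p>2$.

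**Keywords.** Ball relaxation; Extended formulation; Multiple output sets; Split feasibility problem; Strongly convex set.

**2020 Mathematics Subject Classification.** 90C25, 52A10, 52B05.

## 1. Introduction

Censor and Elfving [7] posed the split feasibility problem, which asks for a point $w\in C$ with $Tw\in Q$. Here $C$ and $Q$ are closed convex sets and $T$ is a bounded linear operator. Byrne's CQ-algorithm [5] solves it by projecting onto $C$ and $Q$, and Yang [22] replaced these sets by half-spaces. Yu, Zhan and Wang [24] noticed that if $Q=\{q\le0\}$ with $q$ being $\varpi$-strongly convex, then one may project onto the ball

$$\Big\{y:\ q(y_n)+\langle\xi_n,y-y_n\rangle+\frac{\varpi}{2}\|y-y_n\|^2\le0\Big\}\supseteq Q,\qquad \xi_n\in\partial q(y_n). \tag{1.1}$$

Reich, Truong and Mai [15] allowed several output sets; see [6] for a recent extension. Taddele, Kumam, Gibali and Kumam [19] combined the two ideas. They use the balls (1.1) to find a point of

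$$\Omega=\Big(\bigcap_{i=1}^N C_i\Big)\cap\Big(\bigcap_{j=1}^M T_j^{-1}(Q_j)\Big), \tag{1.2}$$

where $T_j:H\to H_j$ are bounded linear operators between real Hilbert spaces, and $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ for strongly convex $c_i$ and $q_j$.

For general convex sets, the number $M$ has no geometric meaning, since $Q_1\times\dots\times Q_M$ can serve as a single output set. But a product of two balls is not strongly convex. If all the approximations (1.1) are to be true balls, this reduction is unavailable. This leads to the following question.

*Which convex bodies $K\subset\mathbb R^d$ are affine images of a set (1.2) with strongly convex data, and what is the least possible $M$?*

We denote the least $M$ by $m(K)$. We write $m_{\rm fin}(K)$ if the spaces must be finite-dimensional, and $m_{\rm diff}(K)$ if the $q_j$ must be differentiable.

The case $M=0$ belongs to the classical theory of strongly convex sets [20]. For $M\ge1$, the closest work we know concerns lifts. Yannakakis [23] identified the linear extension complexity $\mathrm{xc}(P)$ of a polytope with a nonnegative rank, and bounded it below by the rectangle covering number $\mathrm{rc}(P)$; see [10]. Rothvoss [16] showed that this bound can be exponentially far from the truth. Gouveia, Parrilo and Thomas [13] extended the factorization approach to general cones. Fawzi and Parrilo [9] proved exponential lower bounds for products of semidefinite cones of fixed size.

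Building on [8, 1], Saunderson [17] found an obstruction to lifts over products of finite-dimensional cones with short chains of faces. It applies to (1.2) in finite dimensions, but it cannot exclude a body that is itself strictly convex. In the other direction, Scheiderer [18] proved that closed convex semialgebraic sets in the plane have second-order cone lifts.

We obtain the following results.

- For a polytope $P$ of dimension at least two, $m(P)\le \mathrm{rc}(P)\le 2m(P)^2$. If every two facets meet, then $m(P)=\mathrm{rc}(P)$ and $m_{\rm diff}(P)=\mathrm{xc}(P)$ (Theorem 3.2). Thus rectangle coverings, which give only lower bounds for linear lifts, produce strongly convex lifts.
- For a planar body, $m_{\rm fin}(K)<\infty$ exactly when the radius of curvature blows up at only finitely many normal directions, and there no faster than an integrable power. The number of these directions and the power determine $m_{\rm fin}(K)$ up to absolute constants (Theorem 3.3).
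- For every $d$, if $m(K)\le M$, then the directions in which $K$ lacks quadratic growth lie in $2^M$ proper subspaces (Theorem 3.1).

We count sets and not dimensions, so the upper bounds do not by themselves give fast algorithms. For nonpolyhedral bodies we characterize existence only in the plane, with finite-dimensional spaces.

Section 2 fixes the terminology, Section 3 contains the theorems and their proofs, and Section 4 applies them to examples.

## 2. Preliminaries

A *convex body* $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. Polytopes are regarded as convex bodies in their affine hulls. We write $h_K(u)=\max_{z\in K}\langle u,z\rangle$ and

$$S(u,z)=h_K(u)-\langle u,z\rangle .$$

The notation $a\lesssim b$ means that $a\le\alpha b$, where $\alpha$ depends only on the fixed data of the problem.

**Definition 2.1.** A function $q:H\to\mathbb R$ is *admissible* if it is strongly convex and bounded on bounded sets. A nonempty set $\{q\le0\}$ is then called *admissible*.

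Equivalently, $q$ is strongly convex and subdifferentiable everywhere, with $\partial q$ bounded on bounded sets [2, Chapter 16]. These are the assumptions of [19], with a positive modulus. Admissible sets are closed, convex and bounded.

**Definition 2.2.** A *model of size $M$* of $K$ is a problem (1.2) with $N\ge1$ and admissible $c_i,q_j$, together with a continuous affine map $\pi:H\to\mathbb R^d$ such that $\pi(\Omega)=K$. The least size of a model is $m(K)$. We obtain $m_{\rm fin}(K)$ by requiring $H$ and all $H_j$ to be finite-dimensional, and $m_{\rm diff}(K)$ by requiring $q_1,\dots,q_M$ to be Gâteaux differentiable. The value is $\infty$ if no such model exists.

**Remark 2.1.** A *system of size $M$* consists of affine equations in finitely many real variables, together with $M$ constraints, each requiring an affine image of the variables to lie in an admissible set. Suppose that a block $z$ of the variables lies in $K$ for every solution, and that $K$ is the convex hull of the values of $z$ on a bounded set $X$ of solutions. Then $m_{\rm fin}(K)\le M$. Indeed, take the affine space defined by the equations as $H$, take a ball containing $X$ as $C_1$, and absorb the constant terms by translating the output sets.

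**Definition 2.3.** For a facet $F$ of a polytope $P$, with outer unit normal $u_F$, and a vertex $v$, put $S(F,v)=S(u_F,v)$. We use three parameters of $P$:

1. $\mathrm{rc}(P)$ is the least number of product sets $\mathcal A\times\mathcal B$, called rectangles, whose union is $\{(F,v):v\notin F\}$;
2. $\mathrm{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$;
3. $\nu(P)$ is the largest number of pairwise disjoint facets.

**Lemma 2.1.** ([23], [10, Theorem 2.6]) *If $\dim P\ge1$, then $\mathrm{xc}(P)$ is the least number of nonnegative rank-one matrices whose sum is $(S(F,v))_{F,v}$.*

**Lemma 2.2.** ([2, Chapters 16 and 27]) *Let $q_0,\dots,q_M$ be continuous and convex, let $T_0,\dots,T_M$ be bounded and linear, and assume that $q_j(T_j\bar w)<0$ for all $j$ and some $\bar w$. If $w$ maximizes $\langle b,\cdot\rangle$ subject to $q_j\circ T_j\le0$ for all $j$, then there are $\lambda_j\ge0$ and $\xi_j\in\partial q_j(T_jw)$ with $b=\sum_j\lambda_jT_j^*\xi_j$ and $\lambda_jq_j(T_jw)=0$.*

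A family of subsets of $Y$ is *separating* if it covers $Y$ and, for all $y\ne y'$ in $Y$, some member contains $y$ but not $y'$. The next fact is standard: label the points by binary words and fix one digit.

**Lemma 2.3.** *Let $b\ge0$ be an integer. A set with at most $2^b$ elements has a separating family with at most $\max\{1,2b\}$ members.*

## 3. Main Results

Given a model, we put $H_0=H$, $T_0=I$ and $q_0=\max_i c_i$. Then $q_0$ is admissible, and $\Omega=\{w:q_j(T_jw)\le0,\ 0\le j\le M\}$.

### 3.1. Multipliers and flat directions

Our lower bounds rest on the first lemma below. It uses a facial reduction step [4] and adds a quadratic estimate to the factorization idea of [23, 13]. Our upper bounds rest on the second lemma, which merges many constraints into one.

**Lemma 3.1.** *Let $K$ have a model of size $M$. After a translation, $K$ has a model of size $M$ with $\pi$ linear, finite-dimensional or differentiable if the first one is, for which the following holds with some $\gamma,B>0$.*

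*For every unit vector $u$ and every $w_u\in\Omega$ with $S(u,\pi w_u)=0$, there are $\lambda_j\ge0$ and $a_j\in\lambda_j\partial q_j(T_jw_u)$ such that*

$$\pi^*u=\sum_{j=0}^M T_j^*a_j,\qquad \|a_j\|\le B, \tag{3.1}$$

$$\langle a_j,T_j(w_u-w)\rangle\ge\gamma\|a_j\|\,\|T_j(w_u-w)\|^2\qquad(w\in\Omega). \tag{3.2}$$

*The left-hand sides of (3.2) add up to $S(u,\pi w)$.*

*Proof.* Translate so that $0\in\Omega$ and $\pi$ is linear, and replace $H$ by the closed linear span of $\Omega$. If $T_j$ is constant on $\Omega$, then $T_j=0$, and we replace $q_j$ by $\|\cdot\|^2-1$ without changing $\Omega$. This does not happen for $j=0$. If $T_j$ is not constant on $\Omega$, strict convexity makes $q_j\circ T_j$ negative at the midpoint of two suitable points of $\Omega$. By averaging, we find $\bar w\in\Omega$ and $\omega>0$ with $q_j(T_j\bar w)\le-\omega$ for all $j$.

Apply Lemma 2.2 with $b=\pi^*u$ and put $a_j=\lambda_j\xi_j$. This gives the identity in (3.1), and hence the last assertion. Let $\varpi>0$ be a common modulus of strong convexity. Since $\lambda_jq_j(T_jw_u)=0$,

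$$\langle a_j,T_j(w_u-w)\rangle\ge\lambda_j\Big(-q_j(T_jw)+\frac\varpi2\|T_j(w_u-w)\|^2\Big).$$

Summing at $w=\bar w$ gives $\omega\sum_j\lambda_j\le\operatorname{diam}K$. Let $L>0$ bound the subgradients of every $q_j$ on $\{q_j\le 0\}$. Then $\|a_j\|\le L\lambda_j$, so we may take $\gamma=\varpi/(2L)$ and $B=L\operatorname{diam}K/\omega$. □

**Lemma 3.2.** *Let $\eta>0$, and let $X$ be nonempty and bounded.*

1. *Let $X\subseteq Q_1\times\dots\times Q_n$, where the sets $Q_i=\{q_i\le0\}$ are admissible. Suppose there are points $p^1,\dots,p^n$ of the product space such that, for every $p\in X$ and every $i$, either $q_i(p_i)\le-\eta$, or $p_k=p^i_k$ for all $k\ne i$. Then $X\subseteq Q\subseteq Q_1\times\dots\times Q_n$ for some admissible $Q$.*
2. *Let $X\subset\mathbb R^n$, and suppose that every nonzero $p\in X$ has all its coordinates at least $\eta$. Then $X\subseteq Q\subseteq\mathbb R^n_+$ for some admissible $Q$.*

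*Proof.* Use, respectively, the functions

$$q(p)=\max_i\Big[q_i(p_i)+\delta\sum_{k\ne i}\|p_k-p^i_k\|^2\Big],\qquad q(p)=\delta\|p\|^2-\min_ip_i .$$

For every $\delta>0$ they are admissible, and $Q=\{q\le0\}$ satisfies the second inclusion. Since $X$ is bounded, the first inclusion holds for small $\delta$. □

For a model as in Lemma 3.1 and $J\subseteq\{0,\dots,M\}$, define the subspace

$$W_J=\Big\{v\in\mathbb R^d:\ \pi^*v\in\sum_{j\in J}\operatorname{ran}T_j^*\Big\}.$$

Since $\pi$ is onto, $W_\emptyset=\{0\}$. If $0\in J$, then $W_J=\mathbb R^d$, so at most $2^M$ of these subspaces are proper. Applying the definition to a basis of $\mathbb R^d$ shows that

$$W_J=\mathbb R^d\quad\Longrightarrow\quad\|\pi\Delta\|\lesssim\sum_{j\in J}\|T_j\Delta\|\qquad(\Delta\in H). \tag{3.3}$$

Call a unit vector $u$ *round* if there are $z_u\in K$ and $\alpha>0$ with $S(u,z)\ge\alpha\|z-z_u\|^2$ for all $z\in K$. Otherwise call it *flat*.

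**Theorem 3.1.** *If a convex body $K\subset\mathbb R^d$ has a model of size $M$ in arbitrary Hilbert spaces, then its flat directions lie in the union of at most $2^M$ proper linear subspaces.*

*Proof.* Given $u$, take $w_u$ and $a_j$ as in Lemma 3.1, and let $J=\{j:a_j\ne0\}$. Then $u\in W_J$ by (3.1). If $W_J=\mathbb R^d$, then (3.2) and (3.3) show that $u$ is round, with $z_u=\pi w_u$. □

### 3.2. Polytopes

**Theorem 3.2.** *Let $P$ be a polytope of dimension at least two, and let $\nu=\nu(P)$. Then*

1. $m(P)\le m_{\rm fin}(P)\le\mathrm{rc}(P)\le2m(P)^2$;
2. $\mathrm{rc}(P)\le m(P)\max\{1,2\lceil\log_2\nu\rceil\}$;
3. $m_{\rm diff}(P)\le\mathrm{xc}(P)\le\nu\,m_{\rm diff}(P)$;
4. *$P$ has at most $2^{m(P)+1}$ facets.*

*In particular, if every two facets meet, then $m(P)=m_{\rm fin}(P)=\mathrm{rc}(P)$ and $m_{\rm diff}(P)=\mathrm{xc}(P)$.*

*Proof.* **Constructing models.** Let $\mathcal A_j\times\mathcal B_j$, $1\le j\le M=\mathrm{rc}(P)$, be an optimal covering. Introduce variables $z\in\mathbb R^d$ and $f_j\in\mathbb R^{\mathcal A_j}$, subject to

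$$S(u_F,z)=\sum_{j:\,F\in\mathcal A_j}f_{j,F}\qquad\text{for every facet }F. \tag{3.4}$$

Let $n(F,v)$ be the number of rectangles containing $(F,v)$. Each vertex $v$ gives a solution of (3.4): take $z=v$, put $f_j=0$ if $v\notin\mathcal B_j$, and put $f_{j,F}=S(F,v)/n(F,v)$ if $v\in\mathcal B_j$.

In these finitely many solutions, each $f_j$ is zero or has only positive coordinates. By Lemma 3.2(2), all its values lie in an admissible set $Q_j\subseteq\mathbb R_+^{\mathcal A_j}$. Conversely, (3.4) and the constraints $f_j\in Q_j$ force $z\in P$. Remark 2.1 gives $m_{\rm fin}(P)\le\mathrm{rc}(P)$.

Next, take a polytope with $\mathrm{xc}(P)$ facets that maps onto $P$. Replace each of its facet inequalities $\ell\ge0$ by $\ell\in[0,R]=\{t:t(t-R)\le0\}$, with $R$ large. This gives $m_{\rm diff}(P)\le\mathrm{xc}(P)$.

**Bounding models.** Take a model of size $M$ as in Lemma 3.1. For each vertex $v$, choose $w_v\in\Omega$ with $\pi w_v=v$. For each facet $F$, apply the lemma to $u_F$, and write $p_j(F)=T_jw_{u_F}$ and $J_F=\{j:a_j(F)\ne0\}$. Then

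$$S(F,v)=\sum_{j\in J_F}\langle a_j(F),\,p_j(F)-T_jw_v\rangle, \tag{3.5}$$

and (3.2) gives

$$v\in F\iff T_jw_v=p_j(F)\ \text{ for all }j\in J_F. \tag{3.6}$$

A facet has at least two vertices, so $0\notin J_F$. Also $J_F\neq\emptyset$, so $M\ge1$.

Suppose that $J_F=J_G$. By (3.5) and (3.6), $S(G,\cdot)$ is constant on the vertices of $F$, so $u_G=\pm u_F$. Hence each subset of $\{1,\dots,M\}$ equals $J_F$ for at most two facets. This proves (4); the count resembles that of Goemans [12].

Put $Y_j=\{p_j(F):j\in J_F\}$. The same count gives $|Y_j|\le2^M$. By (3.6), facets that give different points of $Y_j$ are disjoint, so also $|Y_j|\le\nu$. For each member $Z$ of a separating family of $Y_j$, form the rectangle

$$\{F:\ j\in J_F,\ p_j(F)\in Z\}\times\{v:\ T_jw_v\notin Z\}.$$

By (3.6), it contains only pairs with $v\notin F$. Conversely, if $v\notin F$, then $T_jw_v\ne p_j(F)$ for some $j\in J_F$, and some $Z$ contains $p_j(F)$ but not $T_jw_v$. So these rectangles form a covering. Lemma 2.3 now gives (2) and the last inequality of (1).

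Finally, suppose that the $q_j$ are differentiable. The $j$-th term of (3.5) is then

$$\lambda_j(F)\,\langle\nabla q_j(y),\,y-T_jw_v\rangle,\qquad y=p_j(F).$$

The second factor is nonnegative by (3.2), and it depends only on $j$, $y$ and $v$. Grouping the terms by the pair $(j,y)$ writes $(S(F,v))$ as a sum of at most $\nu M$ nonnegative rank-one matrices. Lemma 2.1 completes the proof of (3). □

**Remark 3.1.** The argument also treats the pointed closed cones considered in [17], whose nonzero proper faces are all rays. Let $P$ have dimension at least two and $V$ vertices. Let $M$ be the least number of such cones, of any finite dimension, such that the cone over $P$ is a linear image of a linear section of their product. Then

$$\frac{\mathrm{rc}(P)}{2\lceil\log_2V\rceil}\le M\le\mathrm{rc}(P)+1 .$$

The upper bound follows by homogenizing the model constructed above.

For the lower bound, we use [17, Theorem 3.3 and Lemma 3.4]. After the cones are replaced by faces $\mathcal K_j$, one has $S(F,v)=\sum_j\langle a_j(F),b_j(v)\rangle$ with $a_j(F)\in\mathcal K_j^*$ and $b_j(v)\in\mathcal K_j$. For each $j$, take a separating family of the rays spanned by the nonzero $b_j(v)$. For each member $Z$, form the rectangle of pairs $(F,v)$ such that $a_j(F)$ is positive on every ray in $Z$ and $b_j(v)$ spans a ray in $Z$. These rectangles form a covering, because $a_j(F)$ vanishes either on all of $\mathcal K_j$ or on at most one ray.

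### 3.3. Planar bodies

Let $u(\theta)=(\cos\theta,\sin\theta)$ and $\varepsilon_M=1/(2^{M+1}-1)$. For an integer $M\ge0$, consider the following condition on a convex body $K\subset\mathbb R^2$.

**(C$_M$)** There is a set $\Lambda$, consisting of the origin and at most $2^M$ lines through it, with the following property. On $\{\theta:u(\theta)\notin\Lambda\}$, the maximizer $z(\theta)$ of $\langle u(\theta),\cdot\rangle$ over $K$ is unique and locally Lipschitz, and

$$\|z'(\theta)\|\lesssim\operatorname{dist}(u(\theta),\Lambda)^{\varepsilon_M-1}\quad\text{almost everywhere.}$$

Here $\|z'(\theta)\|$ is the radius of curvature. Corners are allowed anywhere, and edges are allowed if their normals lie in $\Lambda$. Let $\kappa(K)$ be the least $M$ for which (C$_M$) holds, or $\infty$ if there is none.

**Lemma 3.3.** *If $K\subset\mathbb R^2$ has a finite-dimensional model of size $M$, then (C$_M$) holds.*

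*Proof.* Use the model of Lemma 3.1, and let $\Lambda$ be the union of the proper subspaces $W_J$. Fix a unit vector $u\notin\Lambda$, with its $w_u$ and $a_j$, and let $w\in\Omega$. Put

$$\vartheta=\operatorname{dist}(u,\Lambda)\in(0,1],\qquad \beta=\vartheta^{1+\varepsilon_M},\qquad\Delta=w_u-w,\qquad e=\langle u,\pi\Delta\rangle .$$

We claim that, for some $\alpha\ge1$ independent of $u$ and $w$,

$$\vartheta\|\pi\Delta\|\le\alpha\big(e+\sqrt{\beta e}\big). \tag{3.7}$$

Arrange the numbers $\|a_j\|$ as $\mu_0\ge\dots\ge\mu_M$, and let $J_i$ consist of the indices of the first $i+1$ of them. Since $\pi^*$ is injective, (3.1) gives $1\lesssim\mu_0\le B$. Let $k$ be the least index with $W_{J_k}=\mathbb R^2$. Then $\mu_k>0$, since otherwise $k\geq1$ and $u\in W_{J_{k-1}}\subseteq\Lambda$. By (3.2),

$$\|T_j\Delta\|\lesssim\sqrt{e/\mu_i}\qquad(j\in J_i,\ i\le k). \tag{3.8}$$

Let $i<k$. The tuples $(v,b_0,\dots,b_M)$ with $\pi^*v=\sum_jT_j^*b_j$ form a finite-dimensional space. On it, consider the linear map that returns $(b_j)_{j\notin J_i}$. The distance from a tuple to the kernel is at most a constant times the norm of its image. Applying this to $(u,a_0,\dots,a_M)$, we find a tuple with $b_j=0$ for $j\notin J_i$ and

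$$\|v-u\|+\sum_j\|b_j-a_j\|\le\alpha_0\mu_{i+1}.$$

One constant $\alpha_0>0$ serves for all the finitely many index sets. We have $v\in W_{J_i}\subseteq\Lambda$. The numbers $\langle a_j,T_j\Delta\rangle$ are nonnegative with sum $e$, so (3.8) gives

$$|\langle v,\pi\Delta\rangle|=\Big|\sum_{j\in J_i}\langle b_j,T_j\Delta\rangle\Big|\lesssim e+\mu_{i+1}\sqrt{e/\mu_i}. \tag{3.9}$$

Put $\delta=1/(4\alpha_0^2B)$. There are two cases.

*Case 1: $\mu_{i+1}^2\le\delta\beta\mu_i$ for some $i<k$.* Then $\|v-u\|\le1/2$, so $|\det(u,v)|=\|v\|\operatorname{dist}(u,\mathbb Rv)\ge\vartheta/2$. By Cramer's rule,

$$|\det(u,v)|\,\|\pi\Delta\|\le\|v\|\,e+|\langle v,\pi\Delta\rangle| .$$

Together with (3.9), this gives (3.7).

*Case 2: $\mu_{i+1}^2>\delta\beta\mu_i$ for all $i<k$.* By induction, $\mu_i\gtrsim\beta^{1-2^{-i}}$ for $i\le k$. Since $(1+\varepsilon_M)(2-2^{-M})=2$, we get

$$\mu_k\gtrsim\beta^{1-2^{-M}}=\vartheta^2/\beta .$$

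Now (3.3) and (3.8) give $\vartheta\|\pi\Delta\|\lesssim\vartheta\sqrt{e/\mu_k}\lesssim\sqrt{\beta e}$. This proves (3.7).

Taking $e=0$ shows that the maximizer over $K$ is unique. Let $u=u(\theta)$ and $|\theta'-\theta|\le\vartheta/(2\alpha)$, and choose $w$ with $\pi w=z(\theta')$. Then

$$e\le\langle u(\theta)-u(\theta'),\pi\Delta\rangle\le|\theta-\theta'|\,\|\pi\Delta\|.$$

Substituting in (3.7) and absorbing the first term yields

$$\|z(\theta)-z(\theta')\|\le4\alpha^2\vartheta^{\varepsilon_M-1}|\theta-\theta'|,$$

and (C$_M$) follows. □

For the converse, we first describe a single boundary arc. The construction adapts repeated squaring, familiar from conic modelling [3] and from error bounds for quadratic systems [21], to an arbitrary convex function.

**Lemma 3.4.** *Let $r\ge1$ be an integer and $\varepsilon=1/(2^r-1)$. Let $I$ be a compact interval of positive length with an endpoint $s^*$. Let $g\in C^1(I)$ be convex, with $g'$ absolutely continuous and $g''(s)\lesssim|s-s^*|^{\varepsilon-1}$ almost everywhere. Put $\zeta(s)=(g'(s),\,sg'(s)-g(s))$.*

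*Then there are admissible sets $Q_l=\{q_l\le0\}\subset\mathbb R^2$, $1\le l\le r$, and an affine map $\pi:\mathbb R^{r+1}\to\mathbb R^2$ such that*

$$L=\{(y_0,\dots,y_r):\ (y_{l-1},y_l)\in Q_l,\ 1\le l\le r\}$$

*has the following properties:*

1. $\zeta(I)\subseteq\pi(L)$;
2. *$\langle(s,-1),\pi y\rangle\le g(s)$ for all $y\in L$ and $s\in I$;*
3. *some $\bar y\in L$ satisfies $q_l(\bar y_{l-1},\bar y_l)<0$ for all $l$.*

*Proof.* If $g$ is affine, then $\zeta$ is constant. In that case let $\pi$ be this constant and let each $Q_l$ be the unit disc.

Otherwise, write $s=s^*+b\tilde s$ with $\tilde s\in[0,1]$, and change coordinates in the plane by $(x,t)\mapsto(bx,\,t-s^*x)$. This reduces the lemma to the case $I=[0,1]$, $s^*=0$. Define

$$\sigma_l(s)=s^{2^{l-1}\varepsilon},\qquad y_0(s)=g'(s),\qquad y_l(s)=-g(0)+\int_0^s\sigma_l(\tau)y_{l-1}'(\tau)\,d\tau .$$

Since $\sigma_1(s)\cdots\sigma_r(s)=s$, we have $(y_0(s),y_r(s))=\zeta(s)$. Moreover,

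$$0\le y_{l-1}'(s)=s^{(2^{l-1}-1)\varepsilon}g''(s)\le\alpha\,\sigma_l'(s)$$

almost everywhere, for some $\alpha>0$. Put $p_l(s)=(y_{l-1}(s),y_l(s))$. For all $s,s'\in[0,1]$, using $0\le\sigma_l\le1$ in the last step,

$$\begin{aligned}\langle(\sigma_l(s),-1),\,p_l(s)-p_l(s')\rangle&=\int_s^{s'}\big(\sigma_l(\tau)-\sigma_l(s)\big)y'_{l-1}(\tau)\,d\tau\\&\ge\frac{(y_{l-1}(s')-y_{l-1}(s))^2}{2\alpha}\ \ge\ \frac{\|p_l(s')-p_l(s)\|^2}{4\alpha}.\end{aligned}$$

Hence the admissible function

$$q_l(p)=\max_{0\le s\le1}\Big[\langle(\sigma_l(s),-1),\,p-p_l(s)\rangle+\frac{\|p-p_l(s)\|^2}{4\alpha}\Big]$$

is nonpositive on the curve $p_l$. This gives (1), with $\pi y=(y_0,y_r)$.

Every $y\in L$ satisfies $y_l-y_l(s)\ge\sigma_l(s)(y_{l-1}-y_{l-1}(s))$ for all $l$ and $s$. Chaining these inequalities gives $y_r-y_r(s)\ge s(y_0-y_0(s))$, which is (2).

Since $g$ is not affine, $p_l(0)\ne p_l(1)$ for each $l$. By strict convexity, $\bar y=(y(0)+y(1))/2$ satisfies (3). □

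Describing each arc separately would take a number of output sets of order $(M+1)2^M$. The next proof lets the arcs share them.

**Theorem 3.3.** *Every convex body $K\subset\mathbb R^2$ satisfies*

$$\kappa(K)\le m_{\rm fin}(K)\le100\,\kappa(K)+108 .$$

*In particular, $K$ has a finite-dimensional model if and only if (C$_M$) holds for some $M$.*

*Proof.* The first inequality is Lemma 3.3. Assume (C$_M$), and put $r=M+1$ and

$$g(s)=h_K(s,-1),\qquad K^\flat=\{z:\ \langle(s,-1),z\rangle\le g(s)\text{ for all }|s|\le1\}.$$

The body $K$ is the intersection of $K^\flat$ with the three analogous sets obtained by turning the axes through right angles. We construct a system of size at most $25r+2$ whose solutions describe points of $K^\flat$, and in which a bounded set of solutions describes every point of $K$. Combining the four systems and applying Remark 2.1 gives a model of size at most $100r+8$, as required.

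**Step 1. Cutting into arcs.** Let $\Sigma$ consist of $\pm1$ and all $s\in[-1,1]$ with $(s,-1)\in\Lambda$. Off $\Sigma$, $g'(s)$ is the first coordinate of the maximizer of $\langle(s,-1),\cdot\rangle$ over $K$. So (C$_M$) makes $g'$ locally Lipschitz there, with

$$g''(s)\lesssim\operatorname{dist}(s,\Sigma)^{\varepsilon_M-1}.$$

Cut $[-1,1]$ at the points of $\Sigma$ and at the midpoints between consecutive ones. As long as $g$ is affine on the union of two adjacent intervals, unite them. We obtain intervals $I_i=[s_{i-1},s_i]$, $1\le i\le n$, with $n\le2^{M+2}$. Each restriction $g|_{I_i}$ satisfies the hypotheses of Lemma 3.4, and

$$g\text{ is not affine on any }I_i\cup I_{i+1}. \tag{3.10}$$

Let $\zeta_i$, $Q^i_l=\{q^i_l\le0\}$, $L_i$, $\pi_i$ and $\bar y^i$ be given by that lemma. The point $\zeta_i(s)$ maximizes $\langle(s,-1),\cdot\rangle$ over $K$. Write $\Gamma_i=\zeta_i(I_i)$.

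For variables $z\in\mathbb R^2$ and $y^i\in\mathbb R^{r+1}$, put

$$\ell_i^-=\langle(s_{i-1},-1),\,\pi_iy^i-z\rangle,\qquad\ell_i^+=\langle(s_i,-1),\,\pi_iy^i-z\rangle .$$

By Lemma 3.4(2), the conditions

$$(y^i_{l-1},y^i_l)\in Q^i_l\quad\text{and}\quad\ell_i^\pm\ge0\qquad\text{for all }i,l \tag{3.11}$$

imply $z\in K^\flat$.

**Step 2. Special solutions.** Fix preimages in $L_i$ of the two ends $\zeta_i(s_{i-1})$ and $\zeta_i(s_i)$ of each arc. Given $k$ and $z\in\Gamma_k$, choose $y^k\in L_k$ with $\pi_ky^k=z$. For $i>k$, let $y^i$ be the fixed preimage of $\zeta_i(s_{i-1})$. For $i<k$, let it be that of $\zeta_i(s_i)$. Call $i$ *near* if $|i-k|\le2$, and *far* otherwise.

These points satisfy (3.11). Indeed, $\ell_k^\pm=0$. For $i>k$ we have

$$\ell_i^-=g(s_{i-1})-\langle(s_{i-1},-1),z\rangle\ge0,$$

and $\ell_i^+\ge\ell_i^-$ because the slopes of $g$ increase. If $\ell_i^-=0$, then the affine minorant $s\mapsto\langle(s,-1),z\rangle$ touches $g$ both in $I_k$ and at $s_{i-1}$. Then $g$ is affine on $[s_k,s_{i-1}]$, and (3.10) forces $i\le k+2$. The case $i<k$ is symmetric. Thus $\ell_i^\pm>0$ for every far $i$.

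Now replace $y^i$ by $(1-\tau)y^i+\tau\bar y^i$ for every far $i$, with one small $\tau>0$. Since the arcs are compact, there is $\eta>0$, independent of $k$ and $z$, such that

$$\ell_i^\pm\ge2\eta\quad\text{and}\quad q^i_l(y^i_{l-1},y^i_l)\le-\eta\qquad\text{for all far }i\text{ and all }l. \tag{3.12}$$

We call the resulting points *special*. They form a bounded set. In the next two steps we replace (3.11) by a few constraints that imply it and that hold at all special points.

**Step 3. Merging the arcs.** Fix $l$ and a residue class $\mathcal R\subseteq\{1,\dots,n\}$ modulo $5$. At a special point, a far index $i\in\mathcal R$ satisfies (3.12). If $i\in\mathcal R$ is near, then every other $i'\in\mathcal R$ is far, and $k$ lies on the same side of $i'$ as $i$ does. Hence $y^{i'}$ is determined by $i$ and $i'$.

By Lemma 3.2(1), the constraints $(y^i_{l-1},y^i_l)\in Q^i_l$, $i\in\mathcal R$, can therefore be replaced by one admissible constraint. This step uses at most $5r$ output sets.

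**Step 4. Merging the inequalities.** Fix a sign, which we drop from the notation, and a residue class $\mathcal R$. Since $|\mathcal R|\le\lceil n/5\rceil\le2^M$, it has a separating family with at most $2r-1$ members $Z$. Introduce new variables subject to

$$\ell_i=f_i+\sum_{Z\ni i}f_{i,Z}\qquad(i\in\mathcal R). \tag{3.13}$$

At a special point, call $Z$ *active* if it contains no near index. At most one index of $\mathcal R$ is near, so every far index lies in an active set. We assign the new variables as follows.

- If $Z$ is not active, put $f_{i,Z}=0$ for all $i\in Z$.
- If $i$ is near, put $f_i=\ell_i$.
- If $i$ is far, put $f_i=\eta$, and divide $\ell_i-\eta$ equally among the $f_{i,Z}$ with $Z\ni i$ active.

Then (3.13) holds. By (3.12), each vector $(f_{i,Z})_{i\in Z}$ is zero or has all coordinates at least $\eta/(2r)$. Lemma 3.2(2) places it in one admissible subset of the nonnegative orthant.

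The vector $(f_i)_{i\in\mathcal R}$ is nonnegative and bounded, and at most one of its coordinates differs from $\eta$. Lemma 3.2(1), with all factors equal to a long interval $[0,R]$, places it too in one admissible subset of the orthant.

With (3.13), these at most $2r$ constraints imply $\ell_i\ge0$ for all $i\in\mathcal R$. For two signs and five classes, this step uses at most $20r$ output sets.

**Step 5. Conclusion.** We now have a system of size at most $25r$ that forces $z\in K^\flat$. On the convex hull of the special solutions, $z$ ranges over $G=\operatorname{conv}\bigcup_k\Gamma_k$.

Let $D=\{(x,t):t\ge|x|\}$. The support function of the closed convex set $G+D$ is finite only on the cone generated by the vectors $(s,-1)$, $|s|\le1$, and it equals $g(s)$ at $(s,-1)$. So $G+D=K^\flat$. For large $R$, it follows that

$$K\subseteq G+[0,R](1,1)+[0,R](-1,1).$$

Since also $K^\flat+D=K^\flat$, the point $z+t_1(1,1)+t_2(-1,1)$, with the two further constraints $t_1,t_2\in[0,R]$, has the required properties. □

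**Corollary 3.1.** *Every semialgebraic convex body in the plane has a finite-dimensional model.*

*Proof.* In each of the four coordinate systems, $g(s)=h_K(s,-1)$ is semialgebraic, and so it is of class $C^2$ off a finite set. On either side of an exceptional point $s^*$, the Puiseux expansion shows that $g''$ is zero or asymptotic to a positive multiple of $|s-s^*|^a$. Since $g'$ is bounded, $a>-1$. The radius of curvature is $(1+s^2)^{3/2}g''(s)$, so (C$_M$) holds for large $M$. □

## 4. Examples

**Example 4.1 (Differentiability has an exponential price).** Let $P_n$ be the perfect matching polytope of the complete graph on an even number $n\ge4$ of nodes. Yannakakis showed that $\mathrm{rc}(P_n)=O(n^4)$; see [10, Lemma 3.1]. Rothvoss [16] showed that $\mathrm{xc}(P_n)=2^{\Omega(n)}$.

By Edmonds' description (see [10, Section 3.1]), each facet comes from an inequality $x_e\ge0$ or from a cut inequality $x(\delta(U))\ge1$ with $|U|$ odd. Any two facets of the second kind meet. Indeed, two odd sets $U,U'$ divide the nodes into four parts. Exactly two parts are odd: either $U\setminus U'$ and $U'\setminus U$, or $U\cap U'$ and the complement of $U\cup U'$. Join the two odd parts by one edge and match all other nodes within their parts. This perfect matching crosses each of the two cuts once.

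Thus $\nu(P_n)\le\binom n2+1$, and Theorem 3.2 gives

$$m_{\rm fin}(P_n)=O(n^4),\qquad m_{\rm diff}(P_n)=2^{\Omega(n)} .$$

In particular, exponentially many output sets are needed if they are balls, even in infinite-dimensional spaces.

**Example 4.2 (Other polytopes).** A simplex of dimension $d\ge2$ has $\nu=1$ and $\mathrm{rc}=d+1$. It therefore needs exactly $d+1$ output sets.

Every $n$-gon has $m=\Theta(\log n)$. The lower bound is Theorem 3.2(4), and the upper bound follows from Theorem 3.3, since $\kappa\le\lceil\log_2n\rceil$. In contrast, generic $n$-gons have $\mathrm{xc}\ge\sqrt{2n}$ [11].

The correlation polytope $\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^n\}$, $n\ge2$, has $\mathrm{rc}\ge(3/2)^n$ by the covering bound of [14] and [10, Lemma 2.10]. It has $2^n$ vertices, so $\nu\le2^n$. Hence $m\ge(3/2)^n/(2n)$.

**Example 4.3 (Bodies without a model).** For the truncated cone $\{(x,t)\in\mathbb R^2\times\mathbb R:\|x\|\le t\le1\}$, every direction $(\cos\varphi,\sin\varphi,-1)/\sqrt2$ exposes a segment and is flat. A plane through the origin contains at most two of these directions. By Theorem 3.1, $m=\infty$. So Corollary 3.1 fails in $\mathbb R^3$.

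Now let $K$ be the unit ball of the Schatten $p$-norm on real $n\times n$ matrices, where $n\ge2$ and $2<p\le\infty$. The direction $u=e_1e_1^{\mathsf T}$ is maximized over $K$ at $u$ itself. For $p<\infty$ and small $t>0$, the matrix $z=\operatorname{diag}((1-t^p)^{1/p},t,0,\dots,0)\in K$ has $S(u,z)=O(t^p)$ and $\|z-u\|\ge t$. For $p=\infty$, use $\operatorname{diag}(1,t,0,\dots,0)$. So $u$ is flat.

By orthogonal invariance, all unit rank-one matrices $ab^{\mathsf T}$ are flat. Finitely many hyperplanes cannot contain them, because a product of nonzero bilinear forms in $(a,b)$ is a nonzero polynomial. Hence $m(K)=\infty$.

For the last two examples, we note a consequence of (C$_M$) obtained by integrating twice. If the origin is the only minimizer of the second coordinate on $K\subset\mathbb R^2$, then (C$_M$) implies

$$h_K(s,-1)=O(s^{1+\varepsilon_M})\qquad(s\downarrow0). \tag{4.1}$$

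**Example 4.4 (The exponent is sharp).** In $\mathbb R^{M+2}$, impose

$$y_j^2+y_{j+1}^2+\dots+y_{M+1}^2\le y_{j+1}\qquad(0\le j\le M).$$

This is a problem (1.2) with one input ball and $M$ output balls. Let $K$ be the image of its solution set under $y\mapsto(y_0,y_{M+1})$, and put $p=2^{M+1}$.

Every $(x,t)\in K$ has $t\ge x^p$. For $|y_0|\le1/4$, the choice $y_{j+1}=2y_j^2$ is feasible, so $(x,2^{p-1}x^p)\in K$ for $|x|\le1/4$. Hence $h_K(s,-1)$ has exact order $s^{p/(p-1)}=s^{1+\varepsilon_M}$ as $s\downarrow0$. By (4.1) and Lemma 3.3, $\kappa(K)=m_{\rm fin}(K)=M$.

**Example 4.5 (Infinite dimensions give more).** Let $H=H_1=\mathbb R\times\ell_2$, let $C_1$ be the unit ball, and put

$$Q_1=\{(t,y):t^2+\|y\|^2\le t\},\qquad T_1(t,y)=\big(t,(2^{-k^2}y_k)_{k\ge1}\big),\qquad\pi(t,y)=\Big(\sum_{k\ge1}2^{-k}y_k,\ t\Big).$$

The set $K=\pi(\Omega)$ is compact, because $\Omega$ is weakly compact. On $\Omega$ we have $t\ge0$, and $t=0$ forces $y=0$. The points $(4^{-k^2},\pm e_k/2)$ lie in $\Omega$, so $(\pm2^{-k-1},4^{-k^2})\in K$. In particular, $K$ is a convex body.

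For $s_k=2^{k+2}4^{-k^2}$ we get $h_K(s_k,-1)\ge2^{-k-2}s_k$, which contradicts (4.1) for every $M$. Thus $m(K)\le1$ while $m_{\rm fin}(K)=\infty$. The restriction to finite-dimensional models in Theorem 3.3 cannot be removed.
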